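# FULL CONVERGENCE AND AN IMAGE-INDEPENDENT ITERATION BOUND FOR VARIATIONAL DECONVOLUTION WITH IMPULSIVE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blurred images with impulsive noise can be restored by minimizing a smoothed $L^1$ fidelity term plus the Ambrosio–Tortorelli regularizer. Bar, Sochen and Kiryati analyzed an algorithm for this problem in which a fixed point iteration is nested inside alternate minimization. Their theorems state that the inner iteration converges and that, if it is run to its limit, the outer increments tend to zero. We study the complete algorithm, without discretization and with fixed positive model parameters, on a bounded Lipschitz domain of any dimension $d\ge2$. For every image with values in $[0,1]^N$ and any positive numbers of inner steps, the iterates converge in $H^1$ and uniformly to a single critical point. The residual exceeds a small tolerance $\delta$ in at most $C\delta^{-1}\log^K(1/\delta)$ steps. The constants do not depend on the image or on the numbers of inner steps, and they depend on the blur and the initial guess only through norm bounds. The power of $\delta$ cannot be improved in general: for Gaussian blur on an annulus and a small ellipticity parameter, some images require $c/\delta$ steps.

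**Key words.** variational image deconvolution, alternate minimization, Łojasiewicz inequality, iteration complexity

**AMS subject classifications.** 49N45, 65K10

## 1. Introduction

Edge-preserving restoration often treats the image and its edge map as two unknowns of one functional. The functional is typically convex in each unknown but not in the pair, and it is minimized in one unknown at a time. When the noise is impulsive, the data term is not quadratic. The step for the image is then itself nonlinear, and a second iteration is placed inside the first.

In practice the inner loop is cut off after a few steps, and the outer loop is stopped when the image changes little. Two questions arise. Do these iterates have a limit? And how many steps can be needed to reach a given tolerance, if the image is not known in advance?

Bar, Sochen and Kiryati [5, 6] introduced and analyzed such a method. According to [6, Theorem 2], the inner iteration converges. According to [6, Theorem 1], with exact inner minimization the energies converge and the differences of consecutive iterates tend to zero. For the related model of brittle fracture, compactness arguments identify limits of subsequences as critical points [7]. For discretized models, proximal variants of alternate minimization are known to converge [13, 19] by the finite-dimensional Kurdyka–Łojasiewicz theory [3]. As for the number of steps, the decrease of the energy gives the bound $O(\delta^{-2})$ for tolerance $\delta$, and this exponent is optimal for steepest descent on general smooth functions [8]. Josz [18] obtained $o(\delta^{-1})$ for the gradient method on a fixed definable function of finitely many variables with bounded gradient trajectories. That result does not cover a functional on a function space, nor an infinite-dimensional family of data.

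Here we answer both questions for the continuous problem, with fixed positive parameters, on a bounded Lipschitz domain. Theorem 1 shows that the whole sequence converges for every image with values in $[0,1]^N$, even with a single inner step per outer step. Theorem 2, the main result, bounds the number of steps with residual above $\delta$ by $C\delta^{-1}\log^K(1/\delta)$, uniformly in the image. Theorem 3 gives a matching lower bound, up to the logarithm, for Gaussian blur on an annulus with a small ellipticity parameter. The key step is to show that on a set containing all outer iterates after the first, the almost critical points are described by analytic functions of finitely many variables, with bounds that do not depend on the image. The proofs do not use the theorems of [6].

## 2. Problem Statement

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set with Lipschitz boundary, and let the observed image $g:\Omega\to[0,1]^N$ be measurable. The recovered image $u:\Omega\to\mathbb R^N$ and the edge function $v:\Omega\to\mathbb R$ are the arguments of

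$$
\mathcal F(u,v)=\int_\Omega\Phi(Hu-g)+\beta\int_\Omega(v^2+\kappa)|\nabla u|^2+\alpha\int_\Omega\Big(\epsilon|\nabla v|^2+\frac{(v-1)^2}{4\epsilon}\Big),
\tag{2.1}
$$

where $\Phi(y)=\sqrt{|y|^2+\eta}$. The last two terms form the regularizer of Ambrosio and Tortorelli [2]. The parameters $\alpha,\beta,\epsilon,\eta,\kappa$ are positive. The ellipticity parameter $\kappa$ is called $o_\epsilon$ in [6]. It is introduced there as non-negative, but the bound in [6, Lemma 4] also rests on its positivity.

We write $\|\cdot\|_p$ for the $L^p(\Omega)$ norm, $\|\cdot\|$ for the $H^1(\Omega)$ norm and $\|\cdot\|_*$ for the norm of its dual, for scalar and vector functions alike. The blur $H$ is a linear operator, applied to each channel, such that

$$
\|Hf\|_p\le\Lambda\|f\|_p\quad(1\le p\le\infty),\qquad \|H1\|_1\ge\Lambda^{-1}.
\tag{2.2}
$$

Convolution with a positive kernel of unit mass, with $u$ extended by zero, satisfies (2.2) for a suitable $\Lambda$. So does the identity. By duality, $H^*$ is bounded on $L^\infty$.

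Unless stated otherwise, *all constants depend only on $\Omega,N,\alpha,\beta,\epsilon,\eta,\kappa$ and $\Lambda$*. The letters $c,C$ denote positive constants that may change from line to line. Splitting off the mean value of $\phi$ and using the Poincaré inequality and (2.2) gives

$$
\|\phi\|\le C\big(\|\nabla\phi\|_2+\|H\phi\|_1\big).
\tag{2.3}
$$

For $z=(u,v)$, the first variation of (2.1) is

$$
\begin{aligned}
\langle\mathcal F'(z),(\phi,\psi)\rangle={}&\int_\Omega\Phi'(Hu-g)\cdot H\phi+2\beta(v^2+\kappa)\nabla u\cdot\nabla\phi\\
&+\int_\Omega 2\beta|\nabla u|^2v\psi+2\alpha\epsilon\nabla v\cdot\nabla\psi+\frac{\alpha}{2\epsilon}(v-1)\psi .
\end{aligned}
\tag{2.4}
$$

A *critical point* is a zero of $\mathcal F'$, that is, a weak solution of the Euler–Lagrange system with Neumann boundary conditions.

## 3. Iterative Algorithm

In weak form, the operators of [6] are

$$
\langle\mathcal A(v,\tilde u)u,\phi\rangle=\int_\Omega\frac{Hu\cdot H\phi}{\Phi(H\tilde u-g)}+2\beta(v^2+\kappa)\nabla u\cdot\nabla\phi,
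\qquad
\langle\mathcal G(\tilde u),\phi\rangle=\int_\Omega\frac{g\cdot H\phi}{\Phi(H\tilde u-g)} .
$$

Choose $u^0\in H^1$ with $\|u^0\|_1\le\Lambda$, and arbitrary numbers of inner steps $L_n\in\{1,2,\dots\}\cup\{\infty\}$. For $n=0,1,\dots$:

1. Let $v^{n+1}$ minimize $\mathcal F(u^n,\cdot)$ over $H^1$.
2. Starting from $u^{n+1,0}=u^n$, solve
$$
\mathcal A(v^{n+1},u^{n+1,l})\,u^{n+1,l+1}=\mathcal G(u^{n+1,l}),\qquad 0\le l<L_n .
$$
3. Put $u^{n+1}=u^{n+1,L_n}$. If $L_n=\infty$, this means the limit in $l$, which exists by Lemma 4 below.

The problem in step 1 is strictly convex, coercive and lower semicontinuous, so it has a unique solution. Truncation to $[0,1]$ does not increase the energy. Hence $0\le v^{n+1}\le1$.

Let $J_v(u)$ be the sum of the first two terms in (2.1). Its derivative $J_v'(u)=\mathcal A(v,u)u-\mathcal G(u)$ is the residual considered in [6]. We set

$$
z^n=(u^n,v^{n+1}),\qquad \mathcal F_n=\mathcal F(z^n),\qquad R_{n,l}=\|J'_{v^{n+1}}(u^{n+1,l})\|_*,\qquad R_n=R_{n,0}.
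$$

## 4. Fixed Point Convergence

The coupling term $\int v^2|\nabla u|^2$ is not finite on all of $H^1\times H^1$, so we need a smaller space that contains the iterates. We use a Morrey space. Morrey bounds were applied to critical points of the Ambrosio–Tortorelli functional by Babadjian, Millot and Rodiac [4], and the linear theory on Lipschitz domains was developed by Griepentrog and Recke [17]. Lemmas 1–3 are versions of known estimates. We prove them because the uniformity of the constants is essential.

For $\gamma\in(0,1)$, put $\lambda=d-2+2\gamma$ and

$$
[f]_p^p=\sup_{x\in\mathbb R^d,\ r>0}r^{-\lambda}\int_{\Omega\cap B_r(x)}|f|^p,\qquad p=1,2 .
$$

Note that $[f]_p\le C\|f\|_\infty$. Let $X$ be the Banach space of all $w\in H^1$ with finite norm $\|w\|_X=\|w\|_\infty+[\nabla w]_2$. By Morrey's Dirichlet growth theorem [15, Chapter III], $[\nabla w]_2$ controls the $C^{0,\gamma}(\overline\Omega)$ seminorm. Thus $X$ is compactly embedded in $L^\infty$, and

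$$
\|w\|_\infty\le\tau\|w\|_X+C_\tau\|w\|_2\qquad(\tau>0).
\tag{4.1}
$$

**LEMMA 1.** *For $\psi\in H^1$ and $\tau>0$,*

$$
\int_\Omega|f|\psi^2\le C[f]_1\big(\tau^{2\gamma}\|\psi\|^2+\tau^{2\gamma-2}\|\psi\|_2^2\big).
$$

*Proof.* Extend $f$ by zero, and extend $\psi$ to $\mathbb R^d$ by an operator bounded in both $H^1$ and $L^2$. Let $\psi_j$ be obtained by averaging $\psi$ over nested dyadic cubes of side $\tau_j=2^{-j}\tau$. On such a cube $Q$ we have $\int_Q|f|\le C[f]_1\tau_j^\lambda$, and the Poincaré inequality gives

$$
\sup_Q|\psi_{j+1}-\psi_j|^2\le C\tau_j^{2-d}\int_Q|\nabla\psi|^2 .
$$

Summing over the cubes,

$$
\int|f||\psi_{j+1}-\psi_j|^2\le C[f]_1\tau_j^{2\gamma}\|\psi\|^2 .
$$

Similarly, $\int|f|\psi_0^2\le C[f]_1\tau^{\lambda-d}\|\psi\|_2^2$. Since $\psi_j\to\psi$ almost everywhere, the triangle inequality in $L^2(|f|\,dx)$ and Fatou's lemma finish the proof. □

Let $W$ consist of the functionals $\ell(\zeta)=\int_\Omega G\cdot\nabla\zeta+f\zeta$ with $[G]_2+[f]_1<\infty$. Its norm is the infimum of this sum over all representations of $\ell$. Lemma 1 and the Cauchy–Schwarz inequality give $\|\ell\|_*\le C\|\ell\|_W$. In particular $W$ is a Banach space, being a quotient of one by a closed subspace. For vector-valued objects, the $X$ and $W$ norms are the maxima over the components.

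**LEMMA 2.** *There is $\gamma\in(0,1)$, depending only on $\Omega$ and $\kappa$, with the following property. Let $a$ be measurable with $\kappa\le a\le1+\kappa$, let $\ell\in W$, and let $w\in H^1$ satisfy $\int_\Omega a\nabla w\cdot\nabla\zeta=\ell(\zeta)$ for all $\zeta\in H^1$. Then $w\in X$ and*

$$
\|w\|_X\le C\big(\|w\|+\|\ell\|_W\big).
$$

*Proof.* Near the boundary, flatten $\partial\Omega$ by a bi-Lipschitz map and reflect $w$ evenly. This gives an interior equation with a bounded, measurable, uniformly elliptic matrix and with data of comparable Morrey norms. It therefore suffices to consider such an equation on interior balls $B_\tau$ with $\tau\le1$.

Let $w_0$ solve the homogeneous equation in $B_\tau$, with $\zeta=w-w_0\in H^1_0(B_\tau)$. The De Giorgi–Nash estimate [16, Theorem 8.22], with the Caccioppoli and Poincaré inequalities, gives

$$
\int_{B_r}|\nabla w_0|^2\le C(r/\tau)^{d-2+2\gamma_0}\int_{B_\tau}|\nabla w_0|^2\qquad(r\le\tau).
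$$

Here $\gamma_0\in(0,1)$ depends only on $d$ and the ellipticity ratio. Take $\gamma=\gamma_0/2$. By Lemma 1 and the Poincaré inequality, $\int|f|\zeta^2\le C[f]_1\tau^{2\gamma}\|\nabla\zeta\|_2^2$. Hence

$$
|\ell(\zeta)|\le C\tau^{\lambda/2}\|\ell\|_W\|\nabla\zeta\|_2 .
$$

Testing the equations with $\zeta$ gives $\|\nabla\zeta\|_2^2\le C\tau^\lambda\|\ell\|_W^2$, and so

$$
\int_{B_r}|\nabla w|^2\le C(r/\tau)^{d-2+2\gamma_0}\int_{B_\tau}|\nabla w|^2+C\tau^\lambda\|\ell\|_W^2 .
$$

As $\lambda<d-2+2\gamma_0$, the iteration lemma [15, Chapter III, Lemma 2.1] yields $[\nabla w]_2\le C(\|w\|+\|\ell\|_W)$. Morrey's theorem then bounds $\|w\|_\infty$. □

This $\gamma$ is fixed from now on. The next lemma passes from equations to systems.

**LEMMA 3.** *Let $E\ge1$, and let $\mathcal L=\mathcal P+\mathcal N$ be a bounded linear operator from $H^1(\Omega;\mathbb R^k)$ to its dual, with $\langle\mathcal Lw,w\rangle\ge E^{-1}\|w\|^2$. Suppose that*

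$$
\langle\mathcal Pw,\zeta\rangle=\sum_i b_i\int_\Omega a_i\nabla w_i\cdot\nabla\zeta_i,
$$

*with constants $b_i\in[E^{-1},E]$ and functions $\kappa\le a_i\le1+\kappa$, and that*

$$
\|(\mathcal Nw)_i\|_W\le E\Big(\|w\|_\infty+\sum_{j<i}\|w_j\|_X\Big)\qquad(w\in X).
$$

*Then $\mathcal L:X\to W$ is an isomorphism, and the norm of its inverse is bounded in terms of $\Omega,\kappa,k,E$.*

*Proof.* Let $\langle\mathcal Ew,\zeta\rangle=\int w\cdot\int\zeta$ and $\mathcal L_t=t\mathcal L+(1-t)(\mathcal P+\mathcal E)$ for $0\le t\le1$. These operators are uniformly coercive on $H^1$. Thus $\|w\|\le C\|\mathcal L_tw\|_W$ for $w\in X$. Applying Lemma 2 to $w_1,\dots,w_k$ in turn gives

$$
\|w\|_X\le C\big(\|\mathcal L_tw\|_W+\|w\|_\infty\big).
$$

By (4.1), $\|w\|_X\le C\|\mathcal L_tw\|_W$. The operator $\mathcal L_0$ maps $X$ onto $W$, by the Lax–Milgram theorem and Lemma 2. By the method of continuity [16, Theorem 5.2], so does $\mathcal L_1$. □

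We can now treat the inner loop. Its interpretation as the minimization of a quadratic majorant, and the resulting linear rate, are classical; see Chan and Mulet [9] for total variation restoration.

**LEMMA 4.** *Let $0\le v\le1$ be measurable, and let $\hat u$ be the minimizer of $J=J_v$. Let $u_0\in H^1$ with $\|u_0\|_1\le E$, and define $u_{l+1}$ by $\mathcal A(v,u_l)u_{l+1}=\mathcal G(u_l)$. The following hold with constants that may also depend on $E$.*

*(a) For $l\ge0$, $J(u_l)-J(u_{l+1})\ge c\|J'(u_l)\|_*^2$. For $l\ge1$, $J(u_l)+\|u_l\|_X\le C$, and the same bound holds for $\hat u$.*

*(b) There is $q\in(0,1)$ such that, if also $\|u_0\|_\infty\le E$, then*

$$
\|u_l-\hat u\|+\|J'(u_l)\|_*\le Cq^l\|J'(u_0)\|_* .
$$

*Proof.* By (2.3), $J$ is coercive and strictly convex, so $\hat u$ exists and is unique. Put $s=\Phi(Hu_l-g)\ge\sqrt\eta$ and $\mathcal A=\mathcal A(v,u_l)$. The operator $\mathcal A$ is symmetric and uniformly bounded. Since

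$$
\|H\phi\|_1^2\le\|s\|_1\int_\Omega\frac{|H\phi|^2}{s},
$$

(2.3) shows that $\mathcal A$ is coercive, with a constant controlled by an upper bound for $\|s\|_1$. Thus $u_{l+1}$ is well defined and minimizes

$$
Q(u)=\int_\Omega\frac{|Hu-g|^2+\eta}{2s}+\frac s2+\beta(v^2+\kappa)|\nabla u|^2 .
$$

We have $Q\ge J$ and $Q(u_l)=J(u_l)$. The difference $e=u_{l+1}-u_l$ satisfies $\mathcal Ae=-J'(u_l)$. Therefore

$$
J(u_l)-J(u_{l+1})\ge Q(u_l)-Q(u_{l+1})=\tfrac12\langle\mathcal Ae,e\rangle\ge c\|J'(u_l)\|_*^2 .
$$

For $l=0$ we have $\|s\|_1\le C$, whence $J(u_1)\le Q(0)\le C$. For $l\ge1$ it follows that $\|s\|_1\le J(u_l)\le C$. The coercivity of $\mathcal A$ is thus uniform in $l$. Apply Lemma 3 with $\mathcal N\phi=H^*(H\phi/s)$ and the bounded right-hand side $H^*(g/s)$. This gives $\|u_{l+1}\|_X\le C$. The same argument applies to $\hat u$, which is a fixed point of the iteration and is bounded in $L^1$ because $J(\hat u)\le J(0)\le C$. This proves (a).

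In (b), all $u_l$ and $\hat u$ lie in a fixed ball of $L^\infty$. Since $\Phi''\ge\eta\Phi^{-3}I$, inequality (2.3) shows that $J$ is strongly convex on this ball with respect to the $H^1$ norm. With $D_l=J(u_l)-J(\hat u)$ we get

$$
D_l+c\|u_l-\hat u\|^2\le\|J'(u_l)\|_*\|u_l-\hat u\| .
$$

Hence $\|u_l-\hat u\|\le C\|J'(u_l)\|_*$, and by (a),

$$
c\|J'(u_l)\|_*^2\le D_l-D_{l+1}\le D_l\le C\|J'(u_l)\|_*^2 .
$$

It follows that $D_{l+1}\le q^2D_l$ for some $q\in(0,1)$, which proves (b). □

By (a), part (b) always applies to the sequence started at $u_1$. In particular the algorithm is well defined when $L_n=\infty$.

## 5. Convergence of the Alternate Minimization Scheme

The plan is to reduce the functional to an analytic function of finitely many variables. This is the method of Simon [22]; see also Chill [10]. Usually the reduction is made near one critical point of one functional. We need it at every point of a set that contains the iterates, critical or not, with the same number of variables, the same radius and the same bounds for all images.

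**LEMMA 5.** *The sequence $\mathcal F_n$ is non-increasing, and there is a constant $M$ such that for all $n\ge1$,*

$$
z^n\in\mathcal K:=\{z=(u,v):\ \|z\|_X\le M,\ 0\le v\le1\}.
$$

*Proof.* Neither step of the algorithm increases $\mathcal F$. By Lemma 4(a),

$$
\mathcal F_1\le\mathcal F(u^1,1)\le(1+\kappa^{-1})J_{v^1}(u^1)\le C .
$$

With (2.3) this gives $\|z^n\|\le C$ for $n\ge1$. So Lemma 4(a) applies with the same $E$ in every outer step, and $\|u^n\|_X\le C$ for $n\ge1$.

By Lemma 1, $\mathcal F(u^n,\cdot)$ is now finite on all of $H^1$. Hence $v=v^{n+1}$ is a weak solution of the Neumann problem

$$
-2\alpha\epsilon\Delta v=\frac{\alpha}{2\epsilon}(1-v)-2\beta|\nabla u^n|^2v .
$$

The right-hand side is bounded in $[\,\cdot\,]_1$, and Lemma 2 gives $\|v^{n+1}\|_X\le C$. □

The set $\mathcal K$ does not depend on $g$. It is closed in $H^1$ and bounded in $C^{0,\gamma}(\overline\Omega)$. Let $\mathcal B=\{z:\|z\|_X\le M+1\}$. The regularizer and its first variation are built from bounded multilinear maps on $X$, and the fidelity term is smooth on $L^\infty$. Therefore $\mathcal F:X\to\mathbb R$ and $\mathcal F':X\to W$ are smooth, and they are uniformly bounded on $\mathcal B$.

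**LEMMA 6.** *There are an integer $m\ge1$ and functions $e_1,\dots,e_m\in L^\infty(\Omega;\mathbb R^{N+1})$, the same for all admissible $g$ and $H$, such that the following holds with $\Pi w=(\int_\Omega w\cdot e_j)_{j\le m}$. For $z,z'\in\mathcal B$ and $w\in H^1$,*

$$
\|\mathcal F'(z)-\mathcal F'(z')\|_*\le C\|z-z'\|,\qquad
|\mathcal F(z')-\mathcal F(z)-\langle\mathcal F'(z),z'-z\rangle|\le C\|z-z'\|^2,
\tag{5.1}
$$

$$
\langle\mathcal F''(z)w,w\rangle+|\Pi w|^2\ge c\|w\|^2,
\tag{5.2}
$$

$$
\|z-z'\|\le C\|\mathcal F'(z)-\mathcal F'(z')+\Pi^*\Pi(z-z')\|_* .
\tag{5.3}
$$

*Proof.* The second variation is the symmetric form determined, for $w=(\phi,\psi)$, by

$$
\begin{aligned}
\langle\mathcal F''(z)w,w\rangle={}&\int_\Omega\Phi''(Hu-g)H\phi\cdot H\phi+2\alpha\epsilon|\nabla\psi|^2+\frac{\alpha}{2\epsilon}\psi^2\\
&+2\beta\int_\Omega(v^2+\kappa)|\nabla\phi|^2+4v\psi\nabla u\cdot\nabla\phi+\psi^2|\nabla u|^2 .
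\end{aligned}
\tag{5.4}
$$

By Lemma 1 with $f=|\nabla u|^2$, this form is bounded on $H^1$, uniformly for $z\in\mathcal B$. Integration along segments gives (5.1).

The last integrand in (5.4) equals

$$
\kappa|\nabla\phi|^2+|v\nabla\phi+2\psi\nabla u|^2-3\psi^2|\nabla u|^2 .
$$

Since $\Phi''\ge0$, Lemma 1 with a small fixed $\tau$ yields

$$
\langle\mathcal F''(z)w,w\rangle\ge2c_0\|w\|^2-C_0\|w\|_2^2 .
$$

Fix an orthonormal basis $(b_j)$ of $L^2(\Omega;\mathbb R^{N+1})$ consisting of bounded functions. The embedding $H^1\subset L^2$ is compact, so for some $m$,

$$
C_0\sum_{j>m}\Big(\int_\Omega w\cdot b_j\Big)^2\le c_0\|w\|^2\qquad(w\in H^1).
$$

Then (5.2) holds with $e_j=\sqrt{C_0}\,b_j$. Integrating it along the segment from $z'$ to $z$, with $w=z-z'$, gives (5.3). □

**LEMMA 7.** *If $z^n\in\mathcal K$, in particular if $n\ge1$, then $R_n=\|\mathcal F'(z^n)\|_*$ and*

$$
\mathcal F_n-\mathcal F_{n+1}\ge cR_n^2,
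\tag{5.5}
$$

$$
R_{n,l}\le Cq^lR_n,\qquad\|u^{n+1,l}-u^n\|\le CR_n,
\tag{5.6}
$$

$$
cR_n\le\|u^{n+1}-u^n\|\le\|z^{n+1}-z^n\|\le CR_n .
\tag{5.7}
$$

*Proof.* The partial derivative $\mathcal F_v$ vanishes at $z^n$, which gives the first identity. Lemma 4 gives (5.5), (5.6) and $\|u^{n+1}-u^n\|\le CR_n$.

The functional $\mathcal F(u^{n+1},\cdot)$ is strongly convex on $H^1$ with minimizer $v^{n+2}$, and $(u^{n+1},v^{n+1})\in\mathcal K$. By (5.1),

$$
c\|v^{n+2}-v^{n+1}\|\le\|\mathcal F_v(u^{n+1},v^{n+1})-\mathcal F_v(u^n,v^{n+1})\|_*\le C\|u^{n+1}-u^n\| .
$$

Thus $\|z^{n+1}-z^n\|\le C\|u^{n+1}-u^n\|$. Finally, (5.5) and (5.1) give

$$
cR_n^2\le R_n\|z^{n+1}-z^n\|+C\|z^{n+1}-z^n\|^2,
$$

so that $R_n\le C\|z^{n+1}-z^n\|$. □

We come to the reduction. In the next lemma, $z$ and $\bar z$ need not be close in $X$. Only their projections must be close.

**LEMMA 8.** *There is a constant $\rho>0$ with the following property. For every $\bar z\in\mathcal K$ there is a holomorphic function $f$ on $\{\xi\in\mathbb C^m:|\xi|<4\rho\}$, real for real $\xi$, with $f(0)=\mathcal F(\bar z)$ and $|f|\le C$. If $z\in\mathcal K$ and $\xi=\Pi(z-\bar z)$ satisfies $|\xi|\le\rho$, then*

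$$
|\nabla f(\xi)|\le C\sigma,\qquad
|\mathcal F(z)-\langle\mathcal F'(\bar z),z-\bar z\rangle-f(\xi)|\le C\sigma^2,
\tag{5.8}
$$

*where $\sigma=\|\mathcal F'(z)-\mathcal F'(\bar z)\|_*$.*

*Proof.* Complexify $X$ and $W$, extending all scalar products bilinearly. If $|\operatorname{Im}y|^2\le\eta/2$, then $\operatorname{Re}(y\cdot y+\eta)\ge\eta/2$, so $\Phi$ is holomorphic there. Since $H$ and $H^*$ are bounded on $L^\infty$, the maps $w\mapsto\mathcal F(\bar z+w)$ and

$$
T(w)=\mathcal F'(\bar z+w)-\mathcal F'(\bar z)+\Pi^*\Pi w\in W
$$

are holomorphic and bounded by $C$ on a complex ball $\|w\|_X<\rho_0$. Here $\rho_0\le1$ is a constant.

We check that Lemma 3 applies to $\mathcal L=DT(0)=\mathcal F''(\bar z)+\Pi^*\Pi$. Write $\bar z=(u,v)$ and $w=(\phi,\psi)$. Coercivity is (5.2). The principal coefficients are $2\beta(v^2+\kappa)$ for $\phi$ and $2\alpha\epsilon$ for $\psi$. In the equations for $\phi$, the remaining terms are the functions $H^*(\Phi''H\phi)$ and $\Pi^*\Pi w$, and the flux $4\beta v\psi\nabla u$. Their $W$ norms are at most $C\|w\|_\infty$. In the equation for $\psi$, the remaining terms are the last component of $\Pi^*\Pi w$ and

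$$
4\beta v\nabla u\cdot\nabla\phi+2\beta|\nabla u|^2\psi+\frac{\alpha}{2\epsilon}\psi .
$$

Their $[\,\cdot\,]_1$ norms are at most $C(\|\phi\|_X+\|w\|_\infty)$. Hence $\|\mathcal L^{-1}\|_{W\to X}\le C$.

By the Cauchy estimates, $\|DT(w)-\mathcal L\|_{X\to W}\le C\|w\|_X$ for $\|w\|_X\le\rho_0/2$. We can therefore choose constants $\rho_1\le\rho_0/2$ and then $\rho$ such that, for $|\xi|<4\rho$, the map

$$
w\mapsto w-\mathcal L^{-1}\big(T(w)-\Pi^*\xi\big)
$$

sends the ball $\|w\|_X\le\rho_1$ into itself and has Lipschitz constant at most $1/2$. Its fixed point $w(\xi)$ is a uniform limit of holomorphic iterates. So it is holomorphic, it is real for real $\xi$, and $w(0)=0$.

Define

$$
\Psi_\xi(w)=\mathcal F(\bar z+w)-\langle\mathcal F'(\bar z),w\rangle+\tfrac12(\Pi w-\xi)\cdot(\Pi w-\xi),\qquad f(\xi)=\Psi_\xi(w(\xi)).
$$

The equation $T(w(\xi))=\Pi^*\xi$ says that $\Psi_\xi'(w(\xi))=0$. Consequently $\nabla f(\xi)=\xi-\Pi w(\xi)$.

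Now let $z$ and $\xi$ be as in the statement, and put $z'=\bar z+w(\xi)\in\mathcal B$. The equation for $w(\xi)$ gives

$$
\mathcal F'(z)-\mathcal F'(z')+\Pi^*\Pi(z-z')=\mathcal F'(z)-\mathcal F'(\bar z).
$$

By (5.3), $\|z-z'\|\le C\sigma$. Since $\nabla f(\xi)=\Pi(z-z')$, the first inequality in (5.8) follows. Since $\Psi_\xi'(w(\xi))=0$, (5.1) gives

$$
|\Psi_\xi(z-\bar z)-f(\xi)|\le C\|z-z'\|^2,
$$

which yields the second. □

We also use the gradient inequality of Łojasiewicz [21]: if $f$ is real analytic near $0\in\mathbb R^m$, then there are $\theta\in(0,1/2)$ and $C_f$ such that $|f(\xi)-f(0)|^{1-\theta}\le C_f|\nabla f(\xi)|$ near $0$. The passage from such an inequality to the convergence of a descent method follows [1, 3].

**THEOREM 1.** *Under the assumptions of Sections 2 and 3, for any choice of the $L_n$, the sequence $z^n$ converges in $H^1$ and uniformly on $\overline\Omega$ to a critical point $z^\infty=(u^\infty,v^\infty)\in\mathcal K$. Moreover, $\sum_n\|z^{n+1}-z^n\|<\infty$, and there are $C_*,\mu>0$, depending on the run, such that*

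$$
\|z^n-z^\infty\|+\sup_l\|u^{n+1,l}-u^\infty\|\le C_*n^{-\mu}\qquad(n\ge1).
$$

*Proof.* By (5.5), $R_n\to0$. Choose a subsequence along which $\Pi z^n$ converges. By (5.3) it is a Cauchy sequence in $H^1$, with a limit $z^\infty\in\mathcal K$. By (5.1), $\mathcal F'(z^\infty)=0$ and $E_n:=\mathcal F_n-\mathcal F(z^\infty)$ decreases to $0$.

In the rest of this proof, constants may depend on the run. Apply Lemma 8 with $\bar z=z^\infty$, and apply the Łojasiewicz inequality to $f$. We find $r>0$ such that, if $n\ge1$ and $\|z^n-z^\infty\|<r$, then

$$
E_n\le CR_n^2+CR_n^{1/(1-\theta)} .
$$

As $R_n$ is bounded and $1/(1-\theta)<2$, this gives

$$
E_n^{1-\theta}\le CR_n .
\tag{5.9}
$$

If $E_n>0$, concavity, (5.5) and (5.9) yield

$$
E_n^\theta-E_{n+1}^\theta\ge\theta E_n^{\theta-1}(E_n-E_{n+1})\ge cR_n .
$$

If $E_n=0$, then $R_n=0$ by (5.5). In both cases (5.7) gives

$$
R_n+\|z^{n+1}-z^n\|\le C_1\big(E_n^\theta-E_{n+1}^\theta\big).
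\tag{5.10}
$$

Choose $n_0\ge1$ with $\|z^{n_0}-z^\infty\|+C_1E_{n_0}^\theta<r$. By induction, $\|z^n-z^\infty\|<r$ and (5.10) hold for all $n\ge n_0$. The increments are therefore summable, and the whole sequence converges to $z^\infty$ in $H^1$. The Hölder bound on $\mathcal K$ makes the convergence uniform.

For $n\ge n_0$, (5.10) and (5.6) bound the error in the statement by $CE_n^\theta$. As long as $E_{n+1}>0$, convexity, (5.5) and (5.9) give

$$
E_{n+1}^{2\theta-1}-E_n^{2\theta-1}\ge(1-2\theta)E_n^{2\theta-2}(E_n-E_{n+1})\ge c .
$$

Thus $E_n\le Cn^{-1/(1-2\theta)}$, and we may take $\mu=\theta/(1-2\theta)$. □

## 6. Number of Iterations

The quantities $\theta$, $r$ and $n_0$ above depend on the image, so Theorem 1 gives no bound that is known in advance. We use a different principle. A step with residual of size $\delta$ lowers the energy by at least $c\delta^2$. We show that the energy levels at which such a step can occur have total length $O(\delta)$, up to logarithms.

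This is a quantitative Sard theorem in the sense of Yomdin [23]. In infinite dimensions even the usual Sard theorem can fail for polynomials (see [20]), and it is Lemma 8 that makes the estimate possible here. We begin with a known bound for polynomials in finitely many variables. The proof follows the idea of D'Acunto and Kurdyka [11].

**LEMMA 9.** *Let $p$ be a real polynomial of degree at most $D\ge2$ on $\mathbb R^k$, and let $\delta>0$. The set*

$$
S=\{p(x):\ |x|\le1,\ |\nabla p(x)|\le\delta\}
$$

*has measure at most $12k(2D)^k\delta$.*

*Proof.* Dividing $p$ by $\delta$, we may assume that $\delta=1$. Put $V(x)=|\nabla p(x)|^2+|x|^2$. By Sard's theorem, the map

$$
(x,s)\mapsto\nabla V(x)-s\nabla p(x)
$$

from $\mathbb R^{k+1}$ to $\mathbb R^k$ has a regular value $a$ with $|a|\le1$. Its preimage $\Gamma$ is a smooth curve, defined by $k$ equations of degree at most $2D$.

Almost every $t\in S$ is a regular value of $p$. For such $t$, the coercive function $V(x)-a\cdot x$ attains its minimum on $\{p=t\}$, and this minimum is at most $3$. At a minimum point we have $|x|\le3$ and $|\nabla p(x)|\le2$. By the Lagrange multiplier rule, $(x,s)\in\Gamma$ for some $s$. Let $\Gamma'$ be the part of $\Gamma$ on which these two inequalities hold. The area formula gives

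$$
|S|\le\int_{\Gamma'}|dp|\le2\sum_{i=1}^k\int_{\Gamma'}|dx_i|\le2\sum_{i=1}^k\int_{-3}^3\#\big(\Gamma\cap\{x_i=b\}\big)\,db .
$$

Almost every $b$ is a regular value of $x_i$ on $\Gamma$. The points counted are then nondegenerate solutions of $k+1$ polynomial equations, one of which is linear. By Bézout's theorem there are at most $(2D)^k$ of them. □

To pass from polynomials to the functions of Lemma 8, we truncate the Taylor series at a logarithmic degree, as in Donaldson [12].

**LEMMA 10.** *For $0<\delta\le1/2$, let $V_\delta\subset\mathbb R$ be the open $\delta$-neighborhood of*

$$
\{\mathcal F(z):\ z\in\mathcal K,\ \|\mathcal F'(z)\|_*\le\delta\}.
$$

*Then $|V_\delta|\le C\delta\log^{m+1}(1/\delta)$.*

*Proof.* The set $\Pi(\mathcal K)\subset\mathbb R^m$ is bounded. We can thus divide the points $z$ under consideration into at most $C$ classes, each with a $\Pi$-image of diameter at most $\rho$. It suffices to treat one nonempty class.

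Choose $\bar z$ in the class and take $f$ from Lemma 8. For $z$ in the class we have $\sigma\le2\delta$ and $|\langle\mathcal F'(\bar z),z-\bar z\rangle|\le C\delta$. Hence $\xi=\Pi(z-\bar z)$ satisfies

$$
|\xi|\le\rho,\qquad|\nabla f(\xi)|\le C\delta,\qquad|\mathcal F(z)-f(\xi)|\le C\delta .
$$

Let $p$ be the Taylor polynomial of $f$ at $0$ of degree $D=1+\lceil\log_2(1/\delta)\rceil$. By the Cauchy estimates, the homogeneous term of degree $j$ in the Taylor series is at most $C2^{-j}$ on the complex ball of radius $2\rho$. Therefore

$$
|f-p|+|\nabla f-\nabla p|\le C2^{-D}\le C\delta\qquad\text{for }|\xi|\le\rho .
$$

Every number within $\delta$ of $\mathcal F(z)$ thus has the form $p(\xi)+C_2\delta y$, where $C_2$ is a constant, $|y|\le1$, $|\xi|\le\rho$ and $|\nabla p(\xi)|\le C\delta$. This number is the value of the polynomial

$$
P(x,x')=p(2\rho x)+2C_2\delta x'
$$

at the point $(\xi/(2\rho),y/2)$ of the unit ball in $\mathbb R^{m+1}$, and $|\nabla P|\le C\delta$ at that point. Lemma 9 with $k=m+1$ completes the proof. □

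We can now prove the main result. It counts the inner steps of all outer iterations together.

**THEOREM 2.** *Under the assumptions of Sections 2 and 3, there are constants $C$ and $K$, depending only on $\Omega,N,\alpha,\beta,\epsilon,\eta,\kappa$ and $\Lambda$, with the following property. For every measurable $g:\Omega\to[0,1]^N$, every $H$ satisfying (2.2), every $u^0\in H^1$ with $\|u^0\|_1\le\Lambda$, every choice of the $L_n$ and every $0<\delta\le1/2$,*

$$
\#\{(n,l):\ 0\le l<L_n,\ R_{n,l}>\delta\}\le\frac C\delta\log^K\frac1\delta .
$$

*The same bound holds for the number of $n$ with $\|z^{n+1}-z^n\|>\delta$. One may take $K=m+1$, with $m$ from Lemma 6.*

*Proof.* Suppose that $n\ge1$ and $\delta/2<R_n\le\delta$. By (5.5) there is a constant $c_1\le1$ such that

$$
(\mathcal F_n-c_1\delta^2,\ \mathcal F_n)\subset(\mathcal F_{n+1},\mathcal F_n)\cap V_\delta .
$$

These intervals are disjoint for different $n$. By Lemma 10, there are at most $C\delta^{-1}\log^K(1/\delta)$ such indices.

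Let $\nu(t)=\#\{n\ge1:R_n>t\}$. For $t\ge1/2$, (5.5) gives $\nu(t)\le Ct^{-2}$. For smaller $t$ we add the preceding bounds over the dyadic values $\delta=2^{-j}>t$, $j\ge1$. In both cases,

$$
\nu(t)\le Ct^{-1}\log^K(2+1/t).
\tag{6.1}
$$

Together with (5.7), this proves the assertion about the increments.

By (5.6), $R_{n,l}>\delta$ implies $R_n>c\delta q^{-l}$. The number of such pairs with $n\ge1$ is therefore at most

$$
\sum_{l\ge0}\nu(c\delta q^{-l})\le\frac C\delta\log^K\frac1\delta\ \sum_{l\ge0}q^l .
$$

For $n=0$, Lemma 4(a) gives $\|u^{1,1}\|_X\le C$, and hence $R_{0,1}\le C$. Lemma 4(b) then gives $R_{0,l}\le Cq^l$ for $l\ge1$. This contributes at most $C\log(1/\delta)$ further pairs. □

The stopping test of [6] is $\|u^{n+1}-u^n\|_2<\varepsilon_1\|u^n\|_2$. If $\|u^n\|_2\ge b>0$ along the run and $b\varepsilon_1\le1$, then Theorem 2 with $\delta=b\varepsilon_1/2$ bounds the number of outer steps before this test is met.

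## 7. Sharpness of the Bound

In this section $\Omega=\{x\in\mathbb R^2:1<|x|<2\}$ and $N=1$. The blur is $Hu=(h*(1_\Omega u))|_\Omega$, where $h$ is a radial Gaussian of unit mass. The operator $H$ commutes with rotations. It is injective on $L^2(\Omega)$, because the positivity of the Fourier transform of $h$ gives $\int_\Omega uHu>0$ for $u\ne0$.

We shall find a radial image whose minimizers are not radial. Each minimizer then lies on a circle of minimizers, and a small perturbation of the image causes a slow drift of the iterates. Put

$$
U(x)=|x|/4,\qquad g_0=HU .
$$

The function $g_0$ is smooth and radial, with values in a compact subset of $(0,1)$. The next proof uses the fact that concentrated peaks cost almost no edge energy. This is a known difficulty for Mumford–Shah models with a blur operator; cf. [14].

**LEMMA 11.** *Fix $\alpha,\beta,\epsilon,\eta>0$ and let $g=g_0$. For all sufficiently small $\kappa>0$, the functional $\mathcal F$ has a global minimizer $z^*=(u^*,v^*)$, and $Hu^*$ is not radial.*

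*Proof.* A minimizing sequence may be taken with $0\le v\le1$, and it is bounded in $H^1$ by (2.3). Along a subsequence, $v$ converges almost everywhere and $(v^2+\kappa)^{1/2}\nabla u$ converges weakly in $L^2$ to the corresponding expression for the limit. Lower semicontinuity gives a minimizer.

In the rest of the proof, constants do not depend on $\kappa$. Put $I=\sqrt\eta\,|\Omega|$. Since $H$ is injective, $g_0$ is not a multiple of $H1$. Hence

$$
b:=\min_{s\in\mathbb R}\int_\Omega\Phi(sH1-g_0)-I>0 .
$$

Suppose that $u$ and $v$ are radial and $\mathcal F(u,v)\le I+\tau$. The one-dimensional Sobolev inequality gives $\|v-1\|_\infty\le C\sqrt\tau$. For small $\tau$ we thus have $v\ge1/2$, and so $\|\nabla u\|_2\le C\sqrt\tau$. By the Poincaré inequality, the fidelity term is at least $I+b-C\sqrt\tau$. This is impossible for small $\tau$. So there is $\tau_0>0$, independent of $\kappa$, such that $\mathcal F\ge I+\tau_0$ on radial pairs.

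On the other hand, $\min\mathcal F\to I$ as $\kappa\to0$. To see this, approximate $g_0$ uniformly by a Riemann sum $\sum_ja_jh(\cdot-x_j)$ with distinct $x_j\in\Omega$. Put $u=\sum_ja_j\chi_r(\cdot-x_j)$, where $\chi_r$ is a smooth probability density supported in $B_r$. For small $r$, let $v=0$ on each $B_r(x_j)$,

$$
v(x)=\frac{2\log(|x-x_j|/r)}{\log(1/r)}\qquad\text{for }r<|x-x_j|<\sqrt r,
$$

and $v=1$ elsewhere. Then $v\nabla u=0$. As $r\to0$, we have $\|v-1\|\to0$, and $Hu$ tends uniformly to the Riemann sum. Choosing first the sum, then $r$ and finally $\kappa$ proves the claim.

For small $\kappa$, the pair $z^*$ is therefore not radial. If $Hu^*$ were radial, then $u^*$ would be radial by injectivity. The unique minimizer $v^*$ of $\mathcal F(u^*,\cdot)$ would then be radial too, a contradiction. □

**THEOREM 3.** *Let $\Omega$ and $H$ be as in this section, let $\alpha,\beta,\epsilon,\eta>0$, and let $\kappa>0$ be sufficiently small. There are an initial guess $u^0$ and a constant $c>0$ with the following property. For every sufficiently small $\delta>0$ there is a smooth image $g:\Omega\to[0,1]$ such that, for every choice of the $L_n$,*

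$$
R_n>\delta,\qquad\|u^{n+1}-u^n\|>\delta,\qquad\|z^n-z^\infty\|\ge c\qquad\text{for all }0\le n\le c/\delta .
$$

*Proof.* Take $z^*$ from Lemma 11 and put $u^0=u^*$. Choose $\Lambda$ so that (2.2) holds and $\|u^*\|_1\le\Lambda$. For the image $g_0$ the algorithm stays at $z^*$, so $z^*\in\mathcal K$ by Lemma 5.

The function $\varphi=\Phi'(Hu^*-g_0)$ is smooth on $\overline\Omega$. It is not radial, because $\Phi'$ is strictly increasing. Let $\partial_\omega$ be the angular derivative, and put

$$
\chi=\partial_\omega\varphi\not\equiv0,\qquad g_t=g_0+t\chi .
$$

For small $t>0$, the image $g_t$ has values in $[0,1]$. Denote the corresponding functional by $\mathcal F^t$. We claim that there are $r_0,c>0$ such that, for all small $t$,

$$
\|(\mathcal F^t)'(z)\|_*\ge ct\qquad\text{whenever }z\in\mathcal K,\ \|z-z^*\|\le r_0 .
\tag{7.1}
$$

Let $O_s$ be the rotation through a small angle $s>0$, and let $z_s=z\circ O_s\in\mathcal K$. Rotating $z$ has the same effect on the energy as replacing $g_t$ by

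$$
g_t\circ O_{-s}=g_t-ts\,\partial_\omega\chi+O(ts^2),
$$

where the remainder is measured in $L^\infty$. Hence

$$
\mathcal F^t(z_s)-\mathcal F^t(z)=ts\int_\Omega\Phi'(Hu-g_t)\,\partial_\omega\chi+O(ts^2).
$$

At $u=u^*$ and $t=0$, the integral equals $-\int_\Omega\chi^2<0$. Since $\Phi'$ is Lipschitz, there is $c_2>0$ such that, for small $r_0$, $t$ and $s$,

$$
|\mathcal F^t(z_s)-\mathcal F^t(z)|\ge c_2ts .
\tag{7.2}
$$

Write $R=\|(\mathcal F^t)'(z)\|_*$. The same change of variables shows that $\|(\mathcal F^t)'(z_s)\|_*\le R+Cts$. Moreover,

$$
|\Pi(z_s-z)|\le C\|z_s-z\|_2\le Cs\|\nabla z\|_2\le Cs .
$$

By (5.3), $\|z_s-z\|\le C(R+s)$. Now (5.1) and (7.2) give

$$
c_2ts\le R\|z_s-z\|+C\|z_s-z\|^2\le C_3(R^2+s^2).
$$

The choice $s=c_2t/(2C_3)$ yields $R\ge c_2t/(2C_3)$, which proves (7.1).

Run the algorithm with the image $g_t$. Step 1 does not involve the image, so $z^0=z^*\in\mathcal K$, and Lemma 7 applies for all $n\ge0$. Since $\Phi$ is Lipschitz, $|\mathcal F^t-\mathcal F^0|\le Ct$ on $\mathcal K$. Since $z^*$ minimizes $\mathcal F^0$, the total decrease of the energy along the run is at most $Ct$. Thus $\sum_nR_n^2\le Ct$ by (5.5). By (5.7) and the Cauchy–Schwarz inequality,

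$$
\|z^n-z^*\|\le C\sum_{k<n}R_k\le C\sqrt{nt}.
$$

The right-hand side is at most $r_0/2$ for $n\le c/t$. For these $n$, (7.1) and (5.7) give $R_n\ge ct$ and $\|u^{n+1}-u^n\|\ge ct$. By (7.1), the critical point $z^\infty$ satisfies $\|z^\infty-z^*\|>r_0$, so that $\|z^n-z^\infty\|\ge r_0/2$. It remains to take $t$ equal to a sufficiently large constant multiple of $\delta$. □

The image in Theorem 3 has to depend on $\delta$. For a fixed run, $\sum_nR_n<\infty$ by Theorem 1, so only $o(1/\delta)$ of the $R_n$ exceed $\delta$. Theorem 3 also shows that the distance to the limit, unlike the residual count, has in general no bound that tends to zero uniformly in the image.

## 8. Summary

We have analyzed the nested algorithm of [6] as a whole, for fixed positive parameters on a bounded Lipschitz domain. For every image with values in $[0,1]^N$ it converges to a critical point, however early the inner loop is cut off after its first step. The residual exceeds $\delta$ in $O(\delta^{-1}\log^K(1/\delta))$ steps, uniformly in the image, and an example on an annulus shows that the power of $\delta$ is optimal. The constants are not explicit, and we make no claim about their behavior as $\epsilon$, $\eta$ or $\kappa$ tends to zero. Whether the logarithmic factor is needed remains open.
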